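# A Tight Bound on the Number of Gain Schedules for Distributed Robust Output Regulation with Learned Internal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-agent output regulation in which each uncertain linear agent learns the $m$ frequencies of the exosystem by consensus and tunes a linear compensator to its estimate. We show that continuous tuning can lose an arbitrarily large fraction of the robustness available when the exosystem is known. For every $m\ge1$ and $\delta\in(0,1]$, we construct a box of frequencies and an agent with one uncertain real parameter $\theta$ and no imaginary transmission zeros. Each exosystem in the box has a regulator that works for all $|\theta|\le 1$. Yet even for $|\theta|\le\delta$, serving the whole box takes $m+1$ continuous gain schedules, whatever their orders. The bound is tight. For compact frequency and uncertainty sets, if each exosystem has a robust linear regulator, then a distributed controller with $m+1$ schedules and finitely many switches achieves regulation over time-varying digraphs that satisfy a uniform spanning tree condition. The uncertainty in our example has rank two. For convex uncertainty of rank one, a single schedule suffices.

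## I. INTRODUCTION

In the distributed output regulation problem, a network of agents must track or reject signals from an exosystem that only a few of them can observe [1]. If the agents are uncertain, the internal model principle [2], [3] requires each compensator to contain copies of the exosystem dynamics. An agent far from the exosystem may not know these dynamics. Adaptive distributed observers [4], [5] let it learn them from its neighbors.

Kawamura, Cai and Kishida [6], following [7], join the two ideas. Their agents run consensus on the roots of the exosystem's minimal polynomial and continuously retune a compensator to the current estimate. Non-minimum phase agents are allowed, and an estimate that approaches a transmission zero is steered around it through the complex plane. They point out that the uncertainty may be large, provided that the closed-loop matrix stays stable throughout the learning process [6, Remark 9].

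This leaves open whether the compensator can be designed to meet that proviso. If each candidate exosystem could be regulated robustly were it known, can a learned internal model tolerate the same uncertainty? Several results suggest that it can.

- Without uncertainty, a continuous family of stabilizable systems has a continuous family of stabilizing gains [8].
- A time-varying compensator regulates robustly if it converges to a stabilizing one with the right internal model [9].
- For minimum-phase plants, adaptive internal models handle large compact uncertainty sets [10].
- The full-order stabilizing compensators, with or without an $H_\infty$ constraint, form at most two path components, which differ only by a change of coordinates [11], [12].

In this paper we show that the answer is no, and we determine what must be added to the design. The obstruction is not a transmission zero on the path of the estimate, and no detour avoids it.

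We make three contributions. First, for $m$ unknown frequencies we construct a non-minimum phase agent that needs $m+1$ continuous gain schedules. The agent can be chosen so that this remains true after its uncertainty is shrunk by any prescribed factor (Theorem 1). It also defeats every $C^1$ time-invariant nonlinear controller that gives the unforced loop a globally attractive, exponentially stable equilibrium (Corollary 1). Second, for compact frequency and uncertainty sets, $m+1$ schedules and a hysteresis rule recover all the robustness that linear time-invariant compensators have with a known exosystem (Theorem 2). Third, one schedule does so for convex uncertainty of rank one, so the rank in our example is the smallest possible (Theorem 3).

To our knowledge, no lower bound of this kind was known. Switching has been used to reject a sinusoid of unknown frequency in an unknown stable plant [13], but as a design tool, whereas our concern is its necessity. Disconnected sets of stabilizing gains are familiar, and their topology has recently been used to exclude convex reformulations [14]. What is new here is that the exosystem frequency dictates the component in which a regulator lies, at every compensator order, although every frequency is solvable.

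We borrow several ideas. Robust stabilization is treated as an avoidance problem for analytic functions, as in [15]. Counting continuous rules follows topological complexity [16]. Our two covering arguments are forms of the Hex theorem [17] and of the shifted grids of dimension theory. Theorem 3 rests on the multipliers of Rantzer and Megretski [18].

Section II formulates the problem, and Section III constructs the agent. Section IV proves the lower bound. Section V gives the matching distributed controller, Section VI treats rank-one uncertainty, and Section VII concludes.

## II. PRELIMINARIES

Write ${\rm j}=\sqrt{-1}$ and $\mathbb C_+$ for the closed right half-plane. A matrix or polynomial is *stable* if it has no eigenvalue or root in $\mathbb C_+$. Let $\mathcal S_d$ be the set of real rational functions that have no pole in $\mathbb C_+$ and are $O(|s|^{-d})$ at infinity.

### A. Agents and Exosystem

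As in [6], agent $i\in\{1,\dots,N\}$ and the exosystem are

$$
\dot x_i=A_ix_i+B_iu_i+P_iw_0,\qquad z_i=C_ix_i+D_iu_i+Q_iw_0,\qquad \dot w_0=S_0w_0, \tag{1}
$$

with $x_i\in\mathbb R^{n_i}$ and $z_i\in\mathbb R^{q_i}$. The matrix $\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}$ differs from its known nominal value by a constant $\Delta_i\in\mathcal D_i$. The set $\mathcal D_i$ is known, compact, and contains $0$. The matrices $P_i,Q_i$ are arbitrary. We drop the index $i$ when discussing one agent.

Fix $k\ge2$ and $m=\lfloor k/2\rfloor$. For $\beta=(\omega_1,\dots,\omega_m)\in\mathbb R^m$ let

$$
\mu_\beta(s)=s^{k-2m}\prod_{l=1}^m(s^2+\omega_l^2), \tag{2}
$$

and let $G(\beta)$ be its companion matrix. The exosystem satisfies $\mu_{\beta_0}(S_0)=0$ for some $\beta_0$ in a compact set $\mathcal B\subset\mathbb R^m$. The agents know $k$, $\mathcal B$ and the dimension of $w_0$, but not $\beta_0$, $S_0$ or $w_0$.

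### B. Communication Digraphs

Node $0$ is the exosystem, and it supplies $\beta_0,S_0,w_0$ to the agents currently linked to it. Agent $i$ hears node $j$ with a bounded, piecewise continuous weight $a_{ij}(t)\ge0$.

**Assumption 1.** There are $T,\bar a>0$ such that, for every $t\ge0$, the edges $(j,i)$ with $\int_t^{t+T}a_{ij}\ge\bar a$ contain a spanning tree rooted at node $0$.

This assumption is needed only for the distributed controller. The lower bound concerns a single agent.

### C. Problem Statement

A *compensator* is a real triple $\Sigma=(E,F,K)$ of any finite order, acting by

$$
\dot\xi=E\xi+Fz,\qquad u=K\xi. \tag{3}
$$

The closed-loop matrix is

$$
M(\Sigma,\Delta)=\begin{bmatrix}A&BK\\FC&E+FDK\end{bmatrix}. \tag{4}
$$

**Definition 1.** The compensator $\Sigma$ *stabilizes* $\mathcal D$ if $M(\Sigma,\Delta)$ is stable for all $\Delta\in\mathcal D$. It is a *$\beta$-regulator* for $\mathcal D$ if, in addition, $z(t)\to0$ for all $\Delta\in\mathcal D$, all $S_0$ with $\mu_\beta(S_0)=0$, all $P,Q$, and all initial states.

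**Assumption 2.** For every $\beta\in\mathcal B$ there is a $\beta$-regulator for $\mathcal D$.

Assumption 2 says exactly that the classical problem is solvable whenever the exosystem is known.

**Definition 2.** A *schedule* is a continuous map from $\mathcal B$ to the compensators of some fixed order. The *mode number* $\nu(\mathcal D,\mathcal B)$ is the least size of a family of schedules such that, at each $\beta\in\mathcal B$, at least one of them gives a $\beta$-regulator for $\mathcal D$.

**Problem 1.** Under Assumption 2, how large can $\nu(\mathcal D,\mathcal B)$ be?

We use the following form of the internal model principle [3]. A proof is in the Appendix.

**Lemma 1.** Let $\Sigma$ stabilize $\mathcal D$. The following are equivalent:

(a) $\Sigma$ is a $\beta$-regulator for $\mathcal D$.

(b) $\Sigma$ is a $\beta$-regulator for $\{0\}$.

(c) $\dim\ker\mu_\beta(E)\ge qk$.

If they hold, there is a family $\Sigma(\beta')$, polynomial in $\beta'$ and with $\Sigma(\beta)=\Sigma$, that is a $\beta'$-regulator for $\mathcal D$ for all $\beta'$ near $\beta$.

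### D. Motivating Example

Suppose that the closed-loop poles are the zeros of

$$
1+\theta y(s)+\theta^2g(s), \tag{5}
$$

where the agent fixes $g$ and the compensator selects $y$. Consider a point $s$ of the root locus of $g$, so that $g(s)=-1/\kappa$ with $\kappa>0$. If $y(s)$ is real, then (5) is a real quadratic in $\theta$ whose roots have product $-\kappa$. Hence $s$ is a closed-loop pole for some real $\theta$ with $|\theta|\le\sqrt\kappa$.

Now let $g$ be conditionally stable, so that an arc of its root locus enters the right half-plane at ${\rm j}a$ and leaves it at ${\rm j}b$. A robust compensator must keep the sign of $\operatorname{Im}y$ constant along this arc. An internal model at frequency $\omega$, however, pins $y({\rm j}\omega)$ to a value $Y({\rm j}\omega)$ determined by the agent. If $\operatorname{Im}Y$ has opposite signs at the two ends, a regulator for $a$ cannot be deformed into one for $b$ without losing robust stability.

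The work lies in arranging this while every intermediate frequency stays solvable, for a far larger range of $\theta$.

## III. STRUCTURE OF THE AGENT

Fix $\delta\in(0,1]$ and put $\epsilon=\delta^2/4$. Call $y\in\mathcal S_1$ *admissible for* $g\in\mathcal S_2$ if (5) is nonzero for all $s\in\mathbb C_+$ and $\theta\in[-1,1]$. Since (5) equals $1$ at infinity, it is then bounded away from zero. Admissibility is therefore preserved by uniformly small changes of $y$ and $g$.

### A. One frequency

Define

$$
\begin{aligned}
&p_0(s)=s^4+s^3+10s^2+5s+25-3\epsilon^2,\qquad p_1(s)=2s^2+s+10+4\epsilon,\\
&\Lambda(t)=(t-\epsilon)(t-3\epsilon),\qquad \Xi(t)=\epsilon(t-2\epsilon),\qquad R=\frac{-2\Lambda\Xi}{\Lambda^2+\Xi^2}.
\end{aligned} \tag{6}
$$

With $r=-s^2-5$, set

$$
g_0=\frac{p_1}{p_0},\qquad y_0=\frac{3(p_1-4\epsilon)}{p_0},\qquad Y_0=\frac{R(r)\,p_1+\Xi(r)}{p_0}. \tag{7}
$$

Let $a_0=\sqrt{5+\epsilon}$ and $b_0=\sqrt{5+3\epsilon}$.

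**Lemma 2.** We have $g_0,y_0\in\mathcal S_2$, and $Y_0$ is strictly proper with no imaginary pole. Moreover:

(a) $y_0$ is admissible for $g_0$.

(b) There is a continuous path $\gamma_0:[\epsilon,3\epsilon]\to\mathbb C_+$ from ${\rm j}a_0$ to ${\rm j}b_0$, with positive real part between its ends, such that $g_0(\gamma_0(\kappa))=-1/\kappa$. For $\omega>0$ other than $a_0,b_0$, we have $g_0({\rm j}\omega)\notin(-\infty,0)$.

(c) For $|\theta|\le1$, the function $1+\theta Y_0+\theta^2g_0$ has no imaginary zero.

(d) $\operatorname{Im}Y_0({\rm j}a_0)<0<\operatorname{Im}Y_0({\rm j}b_0)$, while $\operatorname{Im}y_0<0$ at both points.

*Proof.* Let $\Phi_{b,c}(s)=(s^2+b)(s^2+s+b)-c$. For $b>0$, the first column of its Routh array is

$$
1,\quad 1,\quad b,\quad c/b,\quad b^2-c .
$$

Thus $\Phi_{b,c}$ is stable if $0<c<b^2$. If $c<0$, it has no imaginary root and exactly two roots with positive real part. These two are nonreal because all coefficients are positive.

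Expanding gives

$$
p_0+tp_1=\Phi_{5+t,\Lambda(t)}. \tag{8}
$$

In particular $p_0=\Phi_{5,3\epsilon^2}$ is stable. At $s={\rm j}\omega$ the number $r=\omega^2-5$ is real, and

$$
(p_0+tp_1)({\rm j}\omega)=(t-r)^2-\Lambda(t)+{\rm j}\omega(t-r). \tag{9}
$$

Since $\Lambda$ and $\Xi$ have no common zero, $R$ has no real pole. Also $R(\infty)=0$, and $|R|\le1$ on $\mathbb R$. This proves the opening assertion.

(a) Put $t=3\theta+\theta^2$, so that $t\ge-2$ and $t^2\ge4\theta^2$. By (8),

$$
p_0(1+\theta y_0+\theta^2g_0)=p_0+tp_1-12\epsilon\theta=\Phi_{5+t,c},\qquad c=t^2-4\epsilon\theta^2+3\epsilon^2 .
$$

Here $c>0$, and $(5+t)^2-c\ge25+10t-3\epsilon^2>0$. The polynomial is stable.

(b) For $\kappa\in[\epsilon,3\epsilon]$ we have $\Lambda(\kappa)\le0$, with equality only at the ends. Hence $p_0+\kappa p_1$ has exactly one root $\gamma_0(\kappa)$ in the closed first quadrant. At the ends this follows from the factored form of $\Phi_{b,0}$, which gives ${\rm j}a_0$ and ${\rm j}b_0$. The root is bounded and unique, so it is continuous in $\kappa$.

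Conversely, if $g_0({\rm j}\omega)=-1/\kappa$ with $\omega,\kappa>0$, then (9) forces $r=\kappa$ and $\Lambda(\kappa)=0$. Thus $\omega\in\{a_0,b_0\}$.

(c) At $s={\rm j}\omega$ put $t=\theta^2+\theta R(r)\in\mathbb R$. Then

$$
p_0(1+\theta Y_0+\theta^2g_0)=p_0+tp_1+\theta\,\Xi(r).
$$

Suppose this vanishes with $\omega\ne0$. By (9), $t=r$ and $\Lambda(r)=\theta\,\Xi(r)$. Hence $\Xi(r)\neq0$ and $R(r)=-2\theta/(1+\theta^2)$, so

$$
r=t=\frac{\theta^2(\theta^2-1)}{1+\theta^2}\le0 .
$$

But $r\le0$ gives $\Lambda(r)=(\epsilon-r)(3\epsilon-r)>\epsilon(2\epsilon-r)=|\Xi(r)|$. This contradicts $|\theta|\le1$.

At $\omega=0$ we use $t\ge-1/4$ and $\epsilon\le1/4$. The value is at least $25-3\epsilon^2-(10+4\epsilon)/4-\epsilon(5+2\epsilon)>0$.

(d) At ${\rm j}a_0$ and ${\rm j}b_0$ we have $r=\epsilon$ and $r=3\epsilon$, respectively. By (9), $\operatorname{Im}p_0=-\omega r<0$, so $\operatorname{Im}(1/p_0)>0$. At both points $g_0$ is real and $R(r)=0$. Now $y_0=3g_0-12\epsilon/p_0$, while $Y_0$ equals $-\epsilon^2/p_0$ at the first point and $\epsilon^2/p_0$ at the second. ∎

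### B. Several frequencies

We place $m$ nearly independent copies of this configuration in narrow bands. For $\tau>0$ let $\rho_l(s)=\tau s/(s^2+l^2)$ and $\phi=1/(\rho_1+\dots+\rho_m)$. Define

$$
g=g_0\circ\phi,\qquad Y=Y_0\circ\phi,\qquad y_\varsigma=\sum_{l=1}^m\varsigma_l\,y_0(1/\rho_l),\quad \varsigma\in\{\pm1\}^m. \tag{10}
$$

**Lemma 3.** Let $\tau$ be sufficiently small. Then $g,y_\varsigma\in\mathcal S_2$, the function $Y$ is strictly proper with no imaginary pole, and $y_\varsigma(0)=Y(0)=0$. There are disjoint intervals $[a_l,b_l]\subset(0,\infty)$, $l=1,\dots,m$, such that:

(a) Every $y_\varsigma$ is admissible for $g$.

(b) There is a continuous path $\gamma_l:[\epsilon,3\epsilon]\to\mathbb C_+$ from ${\rm j}a_l$ to ${\rm j}b_l$, with positive real part between its ends, such that $g(\gamma_l(\kappa))=-1/\kappa$. For $a_l<\omega<b_l$, we have $g({\rm j}\omega)\notin(-\infty,0)$.

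(c) For $|\theta|\le1$, the function $1+\theta Y+\theta^2g$ has no imaginary zero.

(d) $\operatorname{Im}Y({\rm j}a_l)<0<\operatorname{Im}Y({\rm j}b_l)$, while $\operatorname{Im}y_\varsigma$ has sign $-\varsigma_l$ at both points.

*Proof.* Wherever they are finite, $\rho_l(s)$ and $\phi(s)$ have real parts of the same sign as $\operatorname{Re}s$. Both $1/\rho_l$ and $\phi$ have simple poles at $0$ and $\infty$. The opening assertions and (c) now follow from Lemma 2.

The functions $\hat g(s)=g_0(1/s)$ and $\hat y(s)=y_0(1/s)$ lie in $\mathcal S_0$, so they are Lipschitz on $\mathbb C_+$. They vanish at $0$. Outside the open discs of radius $1/2$ about $\pm{\rm j}l$, we have $\rho_l=O(\tau)$ uniformly. Thus for each $s\in\mathbb C_+$ there is an $l$ with

$$
g(s)=\hat g(\rho_l(s))+O(\tau),\qquad y_\varsigma(s)=\varsigma_l\,\hat y(\rho_l(s))+O(\tau),
$$

uniformly in $s$. Lemma 2(a), with $\varsigma_l\theta$ in place of $\theta$, gives (a).

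As $\tau\to0$, we have $\phi({\rm j}l+\tau\zeta/2)\to\zeta$ locally uniformly in $\zeta\in\mathbb C$. Fix a disc containing the image of $\gamma_0$. By Rouché's theorem, for small $\tau$ the function $\phi$ has a holomorphic inverse branch $\psi_l(\zeta)={\rm j}l+\tau\zeta/2+o(\tau)$ on that disc. This branch preserves the sign of the real part. It therefore maps ${\rm j}[a_0,b_0]$, in order, onto a segment ${\rm j}[a_l,b_l]$ near ${\rm j}l$. Taking $\gamma_l=\psi_l\circ\gamma_0$ gives (b).

Finally, $Y({\rm j}a_l)=Y_0({\rm j}a_0)$ and $y_\varsigma({\rm j}a_l)=\varsigma_ly_0({\rm j}a_0)+O(\tau)$, and likewise at $b_l$. This gives (d). ∎

Fix such a $\tau$ and let $\mathcal B=\prod_{l=1}^m[a_l,b_l]$. For $\beta\in\mathcal B$, the roots of $\mu_\beta$ are simple.

### C. State-space realization

Let $(A_Y,b_Y,c_Y)$ be a minimal realization of $Y$. Choose a column $L$ and a row $H$ such that $A_Y-Lc_Y$ and $A_Y-b_YH$ are stable. Let $(A_g,b_g,c_g)$ be a minimal realization of $(s+1)g\in\mathcal S_1$. Omitting the terms $Pw_0$ and $Qw_0$, our agent is

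$$
\begin{aligned}
\dot x^1&=A_Yx^1+Lx^2+b_Yv, &\qquad \dot x^3&=-x^3+v,\\
\dot x^2&=Hx^1+v+u, & \dot x^4&=A_gx^4+\theta b_gx^3,\\
z&=x^2, & v&=-\theta\,(c_Yx^1+x^2+c_gx^4).
\end{aligned} \tag{11}
$$

Superscripts label blocks of the state, and $x^2,x^3$ are scalars. The state matrix is $A_0+\theta A_1$ with $\operatorname{rank}A_1=2$. The other matrices are known, with $CB=1$ and $D=0$. Write $\mathcal D_\delta$ and $\mathcal D_1$ for the uncertainty sets $|\theta|\le\delta$ and $|\theta|\le1$, and write $M(\Sigma,\theta)$ for (4).

Given $\Sigma$, consider the loop formed by $x^1,x^2,\xi$, with $v$ as a free input. Let $M^\circ$ be its state matrix and $y_\Sigma$ its transfer function from $v$ to $c_Yx^1+x^2$.

**Lemma 4.** For the agent (11):

(a) There is no imaginary transmission zero for any $|\theta|\le1$.

(b) $M(\Sigma,0)$ is stable if and only if $M^\circ$ is, and

$$
\det(sI-M(\Sigma,\theta))=\det(sI-M(\Sigma,0))\,\big(1+\theta y_\Sigma+\theta^2g\big). \tag{12}
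$$

(c) Let $\beta\in\mathcal B$, and let $\Sigma$ stabilize $\mathcal D_\delta$ or $\mathcal D_1$. It is a $\beta$-regulator for that set if and only if $y_\Sigma=Y$ at the roots of $\mu_\beta$. These equalities already follow from rejection of input disturbances at $\theta=0$.

(d) There is $T_1\in\mathcal S_1$ such that every function in $T_1+\mathcal S_3$ equals $y_\Sigma$ for some $\Sigma$ with $M^\circ$ stable.

*Proof.* Let $\pi,\pi_L,\pi_H$ be the characteristic polynomials of $A_Y$, $A_Y-Lc_Y$ and $A_Y-b_YH$. None has an imaginary root.

(b) Up to a permutation, $M(\Sigma,0)=\operatorname{diag}(M^\circ,-1,A_g)$. The rank-two perturbation multiplies its characteristic polynomial by

$$
\det\begin{bmatrix}1+\theta y_\Sigma&\theta(s+1)g\\-\theta/(s+1)&1\end{bmatrix}=1+\theta y_\Sigma+\theta^2g .
$$

(a) The zero dynamics are obtained by setting $x^2=0$ and deleting its equation. By the same computation, their characteristic polynomial is

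$$
\pi(s)\,(s+1)\det(sI-A_g)\,(1+\theta Y+\theta^2g).
$$

Apply Lemma 3(c).

(c) At $\theta=0$, the closed-loop transfer function from an input disturbance to $z$ is

$$
W=\frac1{s-H(sI-A_Y)^{-1}L-K(sI-E)^{-1}F}=\frac{\pi\,\det(sI-E)}{\det(sI-M^\circ)} .
$$

Eliminating $x^1$ gives $z=W(\pi_H/\pi)v$ and $c_Yx^1+x^2=Yv+(\pi_L/\pi)z$. Therefore

$$
y_\Sigma-Y=\frac{\pi_L\pi_H}{\pi^2}\,W. \tag{13}
$$

At an imaginary point, the conditions $W=0$, $y_\Sigma=Y$ and $\det(sI-E)=0$ are thus equivalent. Rejection of input disturbances forces the first at each root of $\mu_\beta$. Conversely, the third, at all $k$ roots, gives condition (c) of Lemma 1.

(d) The subsystem $(x^1,x^2)$ is stabilizable from $u$ because $(A_Y,L)$ is stabilizable. It is detectable from $z$ because $(H,A_Y)$ is detectable. The Youla parameterization [19, Ch. 12] gives, for each $V\in\mathcal S_1$, a compensator (3) with $M^\circ$ stable and

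$$
y_\Sigma=T_1+T_2VT_3,\qquad T_1\in\mathcal S_1 .
$$

Here $T_2$ is the transfer function from $u$ to $c_Yx^1+x^2$ under a stabilizing state feedback. Likewise $T_3$ is the one from $v$ to $z$ under a stabilizing output injection.

State feedback and output injection preserve the determinants of the system matrices. By Schur complements, these determinants are $\pm\pi_L$ and $\pm\pi_H$. Hence $T_2$ and $T_3$ have relative degree one and no zeros in $\mathbb C_+$, and $T_2T_3\mathcal S_1=\mathcal S_3$. ∎

## IV. MAIN RESULT

Let $\beta^-=(a_1,\dots,a_m)$ and $\beta^+=(b_1,\dots,b_m)$.

**Theorem 1.** For every $k\ge2$ and $\delta\in(0,1]$, the agent (11) and the box $\mathcal B$ have the following properties.

(i) For all $|\theta|\le1$, the agent has no imaginary transmission zero.

(ii) Every $\beta\in\mathcal B$ has a $\beta$-regulator for $\mathcal D_1$.

(iii) $\nu(\mathcal D_\delta,\mathcal B)\ge\lfloor k/2\rfloor+1$.

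(iv) There is a number $s_*$ with $\operatorname{Re}s_*>0$ such that the following holds at every compensator order. Any continuous path from a $\beta^-$-regulator to a $\beta^+$-regulator, both for $\mathcal D_\delta$, contains a $\Sigma$ for which $s_*$ is an eigenvalue of $M(\Sigma,\theta)$ for some $|\theta|\le\delta$.

**Remark 1.** The agent satisfies all the assumptions that [6] places on agents, including the simplifying Assumption 7 there. With a continuous choice of gain, the compensator of [6] is a single schedule containing the internal model. By (iii) and Lemma 1, its limiting closed-loop matrix fails to be stable for some $\beta_0\in\mathcal B$ and $|\theta|\le\delta$. No choice of continuous gain and no increase in order repairs this. Theorem 1 of [6] is not contradicted, because it is subject to the proviso of Remark 9 there. Our result shows that the proviso can be impossible to meet.

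**Remark 2.** Part (iv) excludes every detour, even with only two candidate exosystems. Let $\Sigma(t)$ be generated by any rule that is continuous in $t$, with $\Sigma(0)$ independent of the exosystem. Suppose that it converges to a $\beta_0$-regulator for $\mathcal D_\delta$ in both cases $\beta_0=\beta^\pm$. The two trajectories join at $\Sigma(0)$ to form a path as in (iv). So in one of the two cases, $M(\Sigma(t),\theta)$ has the eigenvalue $s_*$ for some finite $t$ and some $|\theta|\le\delta$.

**Remark 3.** The example does not depend on the uncertainty set being thin. By Lemma 1 and compactness of $\mathcal B$, part (ii) persists on a compact neighborhood $\mathcal D'$ of $\mathcal D_1$ in the space of all perturbations $\Delta$. Every compact $\mathcal D$ with $\mathcal D_\delta\subseteq\mathcal D\subseteq\mathcal D'$ therefore satisfies Assumption 2 and has $\nu\ge m+1$. This includes ellipsoids with nonempty interior.

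The proof uses two more lemmas, proved in the Appendix. For $\omega>0$ define the open set

$$
\Omega(\omega)=\{\zeta\in\mathbb C:\ 1+\theta\zeta+\theta^2g({\rm j}\omega)\ne0\text{ for all }\theta\in[-1,1]\}.
$$

**Lemma 5.** If $g({\rm j}\omega)$ is real, then $\Omega(\omega)$ contains $\mathbb C\setminus\mathbb R$. If $g({\rm j}\omega)\notin(-\infty,0)$, then $\Omega(\omega)$ is connected.

**Lemma 6.** Let $y$ be admissible for $g$, and let $\zeta$ lie in the same component of $\Omega(\omega)$ as $y({\rm j}\omega)$. Let $\mathcal Z\subset{\rm j}\mathbb R\setminus\{\pm{\rm j}\omega\}$ be finite. Then some admissible $y'\in y+\mathcal S_3$ satisfies $y'({\rm j}\omega)=\zeta$ and agrees with $y$ on $\mathcal Z$.

*Proof of Theorem 1.* Part (i) is Lemma 4(a).

*Part (ii).* Fix $\beta\in\mathcal B$. Choose $\varsigma_l=-1$ if $\omega_l=b_l$, and $\varsigma_l=1$ otherwise. By Lemma 3(a),(c), both $y_\varsigma({\rm j}\omega_l)$ and $Y({\rm j}\omega_l)$ lie in $\Omega(\omega_l)$. They lie in the same component by Lemma 5, using Lemma 3(b) if $\omega_l$ is an interior point and Lemma 3(d) if it is an endpoint.

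As $\eta\downarrow0$, the function

$$
y=T_1+\frac{y_\varsigma-T_1}{(1+\eta s)^2}\in T_1+\mathcal S_3
$$

tends to $y_\varsigma$ uniformly on $\mathbb C_+$. For small $\eta$ it is admissible, and its values at the points ${\rm j}\omega_l$ remain in the same components. Also $y(0)=Y(0)$.

Apply Lemma 6 at $\omega_1,\dots,\omega_m$ in turn, each time preserving the values at $0$ and at the other frequencies. This gives an admissible function in $T_1+\mathcal S_3$ that equals $Y$ at all roots of $\mu_\beta$. By Lemma 4(d), it is $y_\Sigma$ for some $\Sigma$ with $M^\circ$ stable. By Lemma 4(b),(c), this $\Sigma$ is a $\beta$-regulator for $\mathcal D_1$.

*A sign invariant.* Let $s=\gamma_l(\kappa)$. Suppose that $s$ is not an eigenvalue of $M(\Sigma,0)$ and that $y_\Sigma(s)$ is real. The real quadratic $1+\theta y_\Sigma(s)-\theta^2/\kappa$ has roots with product $-\kappa$. So it has a real root with $|\theta|\le\sqrt\kappa\le\sqrt{3\epsilon}<\delta$. By (12), we conclude:

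$(*)$ If $\gamma_l(\kappa)$ is not an eigenvalue of $M(\Sigma,\theta)$ for any $|\theta|\le\delta$, then $y_\Sigma(\gamma_l(\kappa))$ is finite and nonreal.

Thus, if $\Sigma$ stabilizes $\mathcal D_\delta$, then $\operatorname{Im}y_\Sigma$ has a constant sign $\iota_l(\Sigma)\in\{\pm1\}$ along $\gamma_l$. This sign is locally constant in $\Sigma$. By Lemmas 4(c) and 3(d), every $\beta$-regulator for $\mathcal D_\delta$ satisfies

$$
\iota_l=-1\ \text{ if }\omega_l=a_l,\qquad \iota_l=+1\ \text{ if }\omega_l=b_l. \tag{14}
$$

*Part (iii).* Let $\Sigma_1,\dots,\Sigma_m$ be any $m$ schedules. We test the $l$th schedule with the $l$th sign. Let $U_l$ be the set of $\beta\in\mathcal B$ at which $\Sigma_l(\beta)$ stabilizes $\mathcal D_\delta$ and satisfies (14) for the index $l$.

The stabilizing condition defines an open subset of $\mathcal B$, and the violations of (14) form a relatively closed part of it. Hence $U_l$ is open in $\mathcal B$. It contains every $\beta$ at which $\Sigma_l(\beta)$ is a $\beta$-regulator. Define

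$$
f_l(\beta)=\begin{cases}\iota_l(\Sigma_l(\beta))\,\min\{1,\operatorname{dist}(\beta,\mathcal B\setminus U_l)\},&\beta\in U_l,\\0,&\beta\notin U_l,\end{cases}
$$

where the distance to the empty set is $\infty$.

Each $f_l$ is continuous. It is nonpositive on the face $\omega_l=a_l$ and nonnegative on the face $\omega_l=b_l$. By the Poincaré–Miranda theorem [20], $m$ such functions on an $m$-dimensional box have a common zero. That point lies in no $U_l$, so none of the schedules gives a regulator there.

*Part (iv).* Take $s_*=\gamma_1(2\epsilon)$. If the claim failed for some path, then by $(*)$ the number $\operatorname{Im}y_\Sigma(s_*)$ would be continuous and nonzero along it. By (14), it is negative at one end and positive at the other, a contradiction. ∎

**Remark 4.** For $k=2$, one may use $g_0,Y_0,\pm y_0$ directly in place of (10). The agent then has at most 18 states, and $\mathcal B=[\sqrt{5+\epsilon},\sqrt{5+3\epsilon}]$. By Lemma 2(b), the proof of (ii) works for *every* frequency $\omega>0$.

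The obstruction extends to nonlinear controllers that receive $w_0$ and $\beta_0$ exactly. The state $\xi$ below may include any estimator or tuning dynamics.

**Corollary 1.** For the agent (11), no finite-dimensional $C^1$ controller

$$
\dot\xi=\mathcal F(\xi,z,w_0,\beta_0),\qquad u=\mathcal K(\xi,z,w_0,\beta_0)
$$

has both of the following properties for all $\beta_0\in\mathcal B$ and $|\theta|\le\delta$.

(a) With $w_0=0$, the closed loop has a globally attractive, locally exponentially stable equilibrium.

(b) With $S_0=G(\beta_0)$ and $Q=0$, we have $z(t)\to0$ for every $P$ and all initial states.

*Proof.* Suppose such a controller exists. By (b), $z=0$ at the equilibrium. There is no transmission zero at the origin, so also $x=0$ and $u=0$. The equilibrium $(0,\xi^*)$ is then an equilibrium for every $\theta$. By global attractivity it is unique, so $\xi^*$ does not depend on $\theta$.

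Exponential stability makes the closed-loop Jacobian stable [21, Cor. 4.3]. The implicit function theorem and uniqueness show that $\xi^*$ is continuous in $\beta_0$. Linearization thus gives a continuous family of compensators that stabilize $\mathcal D_\delta$.

These compensators may have a direct term $Jz$ in $u$. This only adds $J$ to $K(sI-E)^{-1}F$ in the proof of Lemma 4. Identities (12), (13) and the sign invariant are unaffected.

Start at the equilibrium, with $w_0(0)=\eta\bar w$. The signal $w_0$ is uniformly $O(\eta)$, and the Jacobian is stable. The state deviation is therefore uniformly $O(\eta)$, and it differs from the linearized response by $o(\eta)$ uniformly in $t\ge0$. By (b), the linearized output tends to zero for every $P$ and $\bar w$.

Subtracting the response for $P=0$ removes the controller's feedforward from $w_0$. Hence the linearized feedback rejects input disturbances, and (14) holds. Then $\iota_1$ is a continuous function on the connected set $\mathcal B$ that takes both values $\pm1$ and no others, a contradiction. ∎

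## V. DISTRIBUTED CONTROLLER WITH $m+1$ SCHEDULES

We return to general agents (1) and a general compact $\mathcal B$, and show that the lower bound is attained.

### A. Distributed exosystem generator

We use the generator of [5]–[7], together with the root consensus of [6]:

$$
\begin{aligned}
&\dot S_i=\sum_{j=0}^Na_{ij}(t)(S_j-S_i),\qquad \dot\beta_i=\sum_{j=0}^Na_{ij}(t)(\beta_j-\beta_i),\\
&\dot w_i=S_iw_i+\sum_{j=0}^Na_{ij}(t)(w_j-w_i).
\end{aligned} \tag{15}
$$

As in [6], agent $i$ has access to $e_i=C_ix_i+D_iu_i+Q_iw_i$.

### B. Distributed dynamic compensator

Fix an agent satisfying Assumption 2. By Lemma 1, finitely many open balls $O_c$ cover $\mathcal B$, each carrying a polynomial family $\Sigma^c(\beta)$ of $\beta$-regulators. Add decoupled stable states so that all the families have one order. Choose $h>0$ so that every cube of side $4(m+1)h$ that meets $\mathcal B$ lies in some $O_c$.

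For $\sigma=0,\dots,m$ define

$$
\varphi_\sigma(\beta)=\min_{l}\operatorname{dist}\big(\omega_l,\ 4h\sigma+4(m+1)h\,\mathbb Z\big).
$$

Each of the $m$ coordinates is at distance less than $2h$ from at most one of these $m+1$ grids. Hence $\max_\sigma\varphi_\sigma(\beta)\ge2h$ for all $\beta\in\mathbb R^m$.

The set $\{\varphi_\sigma>0\}$ is a disjoint union of open cubes of side $4(m+1)h$. On each cube that meets $\mathcal B$, choose a ball $O_c$ containing it and put

$$
\Sigma_\sigma(\beta)=\min\{1,\varphi_\sigma(\beta)/h\}\,\Sigma^c(\beta).
$$

Put $\Sigma_\sigma=0$ elsewhere. Each $\Sigma_\sigma$ is bounded and Lipschitz on $\mathbb R^m$. It gives a $\beta$-regulator whenever $\beta\in\mathcal B$ and $\varphi_\sigma(\beta)\ge h$.

The agent starts with a mode $\sigma$ that maximizes $\varphi_\sigma(\beta_i(0))$. It keeps this mode until $\varphi_\sigma(\beta_i(t))$ falls to $h$, and then selects a maximizer again. Its compensator is

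$$
\dot\xi_i=E_i(t)\xi_i+F_i(t)e_i,\qquad u_i=K_i(t)\xi_i,\qquad (E_i,F_i,K_i)(t)=\Sigma_{\sigma(t)}(\beta_i(t)). \tag{16}
$$

### C. Result

**Theorem 2.** Under Assumption 2, $\nu(\mathcal D,\mathcal B)\le\lfloor k/2\rfloor+1$.

Suppose further that Assumption 1 holds and every agent satisfies Assumption 2. Under (15) and (16), each agent switches finitely often, its closed-loop matrix converges to a stable matrix, and $z_i(t)\to0$ exponentially. This holds for all $\beta_0\in\mathcal B$, all $S_0$ with $\mu_{\beta_0}(S_0)=0$, all $\Delta_i\in\mathcal D_i$, all $P_i,Q_i$, and all initial states.

*Proof.* The schedules $\Sigma_0,\dots,\Sigma_m$ prove the first claim.

For the second, we use a standard consequence of Gronwall's inequality (cf. [6, Lemma 2]). If a uniformly exponentially stable linear system is perturbed by a bounded matrix tending to zero and driven by an exponentially decaying input, then its solutions decay exponentially.

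Let $\mathcal L(t)$ be the Laplacian with the row and column of node $0$ deleted. Under Assumption 1, the transition matrix $\Psi(t,t')$ of $-\mathcal L(t)$ decays uniformly exponentially [22, Thm. 1]. Hence $\beta_i-\beta_0$, $\dot\beta_i$ and $\tilde S_i=S_i-S_0$ decay exponentially.

Put $\tilde S=\operatorname{diag}(\tilde S_i)$ and stack the errors $w_i-w_0$ into $\tilde w$. Then

$$
\dot{\tilde w}=(I\otimes S_0-\mathcal L\otimes I+\tilde S)\tilde w+\tilde S(\mathbf 1\otimes w_0).
$$

Without $\tilde S$, the transition matrix is $\Psi(t,t')\otimes e^{S_0(t-t')}$. Since $e^{S_0t}$ grows at most polynomially, the fact above shows that $\tilde w$ decays exponentially.

Each $\varphi_\sigma$ is 1-Lipschitz, so $\beta_i$ travels a distance of at least $h$ between switches. Its path has finite length. There is therefore a last mode $\sigma$, and $\varphi_\sigma(\beta_0)\ge h$. Thus (16) converges exponentially to the $\beta_0$-regulator $\Sigma_\sigma(\beta_0)$.

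Let $Xw_0$ be the steady state of the closed loop under this limiting regulator. The limiting output vanishes along it. The difference $(x_i,\xi_i)-Xw_0$ obeys a linear equation whose matrix tends to a stable one. Its input consists of exponentially decaying matrices times $w_0$, and a bounded matrix times $w_i-w_0$. The difference decays exponentially, and so does $z_i$. ∎

Theorems 1 and 2 solve Problem 1: the largest possible mode number is exactly $\lfloor k/2\rfloor+1$. The switching rule uses only the learned frequencies and needs no communication beyond (15). Imaginary transmission zeros are allowed, subject to Assumption 2.

## VI. RANK-ONE UNCERTAINTY

The segment $\mathcal D_1$ is convex and consists of matrices of rank at most two. This rank cannot be lowered.

**Theorem 3.** Let $\mathcal D$ be convex, with $\operatorname{rank}\Delta\le1$ for all $\Delta\in\mathcal D$. Under Assumption 2, $\nu(\mathcal D,\mathcal B)=1$.

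*Proof.* Fix an observer-based Youla parameterization of the nominal agent [19, Ch. 12]. We use three of its standard properties.

- A stable realization of a strictly proper parameter $V$ gives a nominally stabilizing compensator $\Sigma_V$ of the form (3), continuously in the realization.
- The parameter of a nominally stabilizing $\Sigma$ has a strictly proper realization with state matrix $M(\Sigma,0)$, continuous in $\Sigma$.
- Each nominal closed-loop transfer matrix has the form $T_1+T_2VT_3$.

Inject a disturbance additively into the state and output equations. Let $T_V$ and $Z_V$ be the nominal closed-loop transfer matrices from it to $(x,u)$ and to $z$. Since $\operatorname{rank}\Delta\le1$,

$$
\det(sI-M(\Sigma_V,\Delta))=\det(sI-M(\Sigma_V,0))\,f_{V,\Delta},\qquad f_{V,\Delta}=1-\operatorname{tr}(\Delta T_V).
$$

By Lemma 1(b), $\Sigma_V$ is a $\beta$-regulator exactly when two conditions hold. No $f_{V,\Delta}$ has a zero in $\mathbb C_+$, and $Z_V$ vanishes at the roots of $\mu_\beta$, with multiplicity.

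*Multipliers.* If $\Sigma_V$ stabilizes $\mathcal D$, there is $\alpha\in\mathcal S_0$ with

$$
\operatorname{Re}(\alpha f_{V,\Delta})>0\quad\text{on }\mathbb C_+\cup\{\infty\},\text{ for all }\Delta\in\mathcal D. \tag{17}
$$

This is the multiplier of [18], and we recall the argument. The nonvanishing functions $f_{V,\Delta}$ equal $1$ at infinity. They have arguments that vanish there and are jointly continuous in $(s,\Delta)$. At each $s$, their values form a compact convex set avoiding $0$. The arguments therefore fill an interval of length less than $\pi$, uniformly in $s$ by compactness.

The midpoint of this interval is continuous and odd on the extended imaginary axis. By Fejér's theorem, it is uniformly approximated there by $\operatorname{Im}\psi$, where $\psi$ is a real polynomial in $(1-s)/(1+s)$. Then $\operatorname{Re}(e^{-\psi}f_{V,\Delta})>0$ on the axis. Take for $\alpha$ a sufficiently long partial sum of the series for $e^{-\psi}$. The minimum principle gives (17).

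*Patching.* Inequality (17) is open in $V$. By Lemma 1 and compactness, finitely many open balls $O_c$ cover $\mathcal B$ with the following data. On $\overline{O_c}$ there is a continuously realized family $V_c(\beta)$ of parameters of $\beta$-regulators, all satisfying (17) with one multiplier $\alpha_c$. Extend each realization to $\mathcal B$ by projection onto $\overline{O_c}$.

Take a partition of unity $\chi_c$ on $\mathcal B$ subordinate to the balls, and define

$$
\alpha_\beta=\sum_c\chi_c(\beta)\alpha_c,\qquad V_\beta=\alpha_\beta^{-1}\sum_c\chi_c(\beta)\,\alpha_cV_c(\beta).
$$

Setting $\Delta=0$ in (17) gives $\operatorname{Re}\alpha_\beta>0$ on $\mathbb C_+\cup\{\infty\}$. Over a fixed stable denominator, $\alpha_\beta$ thus has a stable numerator of constant degree. So $1/\alpha_\beta$ has a stable realization continuous in $\beta$. By series and parallel connection, so does the strictly proper matrix $V_\beta$.

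Affine dependence on $V$ gives

$$
\alpha_\beta f_{V_\beta,\Delta}=\sum_c\chi_c\,\alpha_cf_{V_c(\beta),\Delta},\qquad \alpha_\beta Z_{V_\beta}=\sum_c\chi_c\,\alpha_cZ_{V_c(\beta)} .
$$

The first sum has positive real part on $\mathbb C_+$. The second vanishes at the roots of $\mu_\beta$, with multiplicity. Hence the single schedule $\beta\mapsto\Sigma_{V_\beta}$ gives a regulator at every $\beta\in\mathcal B$. ∎

## VII. CONCLUSIONS

A continuously tuned internal model can tolerate arbitrarily less uncertainty than a known one, even for an agent with one uncertain parameter and no imaginary transmission zeros. For $m$ unknown frequencies in a compact set, exactly $m+1$ continuous schedules are needed in the worst case. They can be combined with the existing distributed generator using finitely many switches. For convex rank-one uncertainty, one schedule is enough.

The lower bounds concern continuous schedules and the nonlinear controllers of Corollary 1. They do not exclude explicitly time-varying controllers that give up frozen-time stability, or adaptive controllers that identify the agent and have no exponentially stable equilibrium. The upper bounds do not control the compensator order. Determining that order remains open.

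## APPENDIX

*Proof of Lemma 1.* Fix $\Delta\in\mathcal D$ and write $G=G(\beta)$. Every trajectory of an exosystem with $\mu_\beta(S_0)=0$ is a linear image of a trajectory of $\dot w=Gw$. So it suffices to take $S_0=G$.

The stable closed loop has a unique steady state $(x,\xi)=(Xw,Zw)$, given by a Sylvester equation. Regulation for a pair $(P,Q)$ holds if and only if the steady-state output is zero. Equivalently, there are $X,Z$ with

$$
ZG=EZ,\qquad P=XG-AX-BKZ,\qquad Q=-CX-DKZ .
$$

Consider the linear map $(X,Z)\mapsto(P,Q)$ on $\mathbb R^{n\times k}\times\{Z:ZG=EZ\}$. It is injective, because an element of its kernel solves the homogeneous Sylvester equation for $M(\Sigma,\Delta)$ and $G$. Evaluation at a cyclic vector of $G$ identifies $\{Z:ZG=EZ\}$ with $\ker\mu_\beta(E)$. The target has dimension $nk+qk$, so the map is onto exactly when (c) holds. Since (c) does not involve $\Delta$, the three conditions are equivalent.

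Now suppose they hold. A left eigenvector of $E$ for an imaginary eigenvalue cannot annihilate $F$, since that eigenvalue would then belong to (4). Hence $E$ has at most $q$ Jordan blocks at each root of $\mu_\beta$. A root of multiplicity $k'$ therefore contributes at most $qk'$ to $\dim\ker\mu_\beta(E)$. By (c), equality holds at every root. The restriction of $E$ to $\ker\mu_\beta(E)$ thus has $q$ blocks of size $k'$ at that root, so it is similar to $I_q\otimes G$.

In a suitable real basis,

$$
E=\begin{bmatrix}I_q\otimes G(\beta)&*\\0&*\end{bmatrix}.
$$

Replace $G(\beta)$ by $G(\beta')$ and leave all other entries of $\Sigma$ unchanged. Condition (c) then holds for $\beta'$. Since $\mathcal D$ is compact, stability persists for $\beta'$ near $\beta$. ∎

*Proof of Lemma 5.* Put $c=g({\rm j}\omega)$. The complement of $\Omega(\omega)$ in the Riemann sphere is the image of $[-1,1]$ under $\theta\mapsto-1/\theta-c\theta$.

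If $c$ is real, this image lies in $\mathbb R\cup\{\infty\}$. If moreover $c\ge0$, then $0\in\Omega(\omega)$, which joins the upper and lower half-planes.

If $c$ is not real, the map is injective, because equal values at $\theta\ne\theta'$ would require $c\theta\theta'=1$. The image is then a simple arc, and a simple arc does not separate the sphere. ∎

*Proof of Lemma 6.* Suppose first that $\Omega(\omega)$ contains the closed disc of radius $2\varrho$ about $y({\rm j}\omega)$, and that $|\zeta-y({\rm j}\omega)|\le\varrho$. Choose $f\in\mathcal S_3$ that vanishes on $\mathcal Z$ and satisfies $f({\rm j}\omega)=\zeta-y({\rm j}\omega)$. A real interpolating polynomial over a high power of $s+1$ will do. Set

$$
y'=y+f\chi_\eta,\qquad \chi_\eta(s)=\frac{\eta s}{s^2+\eta s+\omega^2},\quad\eta>0 .
$$

Then $y'\in y+\mathcal S_3$, and it has the required values because $\chi_\eta({\rm j}\omega)=1$. Also $|\chi_\eta|\le1$ on $\mathbb C_+$.

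By compactness and conjugate symmetry, the points $\pm{\rm j}\omega$ have a neighborhood in $\mathbb C_+$, independent of $\eta$, on which $|f|\le2\varrho$ and

$$
1+\theta\,(y(s)+e)+\theta^2g(s)\ne0\qquad\text{for all }|e|\le2\varrho,\ \theta\in[-1,1].
$$

So $y'$ satisfies the admissibility condition there. Outside this neighborhood, $\chi_\eta\to0$ uniformly as $\eta\downarrow0$. Thus $y'$ is admissible for small $\eta$.

In general, join $y({\rm j}\omega)$ to $\zeta$ by a path in $\Omega(\omega)$. Choose $2\varrho$ smaller than the distance from this path to the complement of $\Omega(\omega)$. Finitely many of the steps above then reach $\zeta$. ∎
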